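# Half the Host Entropy: The Exact Worst-Case Gap of the Inner Bounds for Broadcast Information Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In broadcast information embedding (IE), an encoder embeds two messages into an i.i.d. host $S^n$, and the result passes through a physically degraded broadcast channel (BC). Kotagiri and Laneman left two cases open: no decoder recovers the host, or only the better decoder does. This paper determines how far their inner bounds can be improved in the worst case over finite alphabets. Improvement is measured in the private rate of the better decoder, with the other rate held fixed.

In both cases the improvement is at most $\mathbb H(S)/2$, and the constant $1/2$ is optimal. For every $k$ and every $\gamma<1/2$, there is a system in which a code with host recovery exceeds even the $k$-letter extensions of both inner bounds by $\gamma\mathbb H(S)$. This gap can be arbitrarily many bits. The same construction shows that the known outer bounds can exceed capacity by nearly $\mathbb H(S)/2$, and it disproves a capacity formula announced for the case without host recovery.

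## I. Introduction

An IE encoder changes a host signal, within a distortion budget, so that it carries a message. With one decoder, capacity is known both when only the message is wanted [3] and when the host must be restored as well [4].

Kotagiri and Laneman [1] studied two decoders connected to the encoder by a degraded BC. They determined the capacity region when the worse decoder restores the host. They gave inner and outer bounds for the other two cases:

- **Case $A'$:** neither decoder restores the host.
- **Case $B'$:** only the better decoder restores the host.

### A. Earlier Work

Both inner bounds combine superposition with Gel'fand–Pinsker binning. The bounds for Case $A'$ are those of Steinberg [2], with a distortion constraint added.

Steinberg also solved the problem in which the better decoder is given the host. His result implies that the inner bounds lose at most $\mathbb H(S)$ in that decoder's private rate $R_1$. This is the best general guarantee we have found in the literature. The preprint [5] announces a single-letter capacity region for Case $A'$; Theorem 3 shows that this region is not always achievable.

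For BCs without a host, two-letter codes can beat superposition coding with three receivers [6] and Marton's bound with two [7]. Salek and Smith [8] characterize the two-receiver capacity region using auxiliary variables of unbounded cardinality. These results do not measure the worst-case loss of a given inner bound, which is the question here.

### B. Summary of Results

All results concern finite alphabets, two decoders, and no feedback.

1. At fixed $R_2$, each inner bound loses at most $\mathbb H(S)/2$ in $R_1$ (Theorem 1).
2. The constant $1/2$ cannot be lowered, even if the inner bound is evaluated on blocks of any fixed length $k$ (Theorem 2). The example depends on $k$ and uses large alphabets.
3. The outer bounds of [1], [2] and the region of [5] can overstate $R_1$ by nearly $\mathbb H(S)/2$ (Theorem 3).
4. In Case $B'$, no fixed $k$-letter extension guarantees any constant fraction of the largest achievable $R_2$ (Theorem 4).

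The converse applies the Csiszár–Körner telescoping identity [9] to the channel uses in a random order. The code sends a matrix and its transpose, exploiting the symmetry behind Blom's key distribution scheme [10].

To bound all choices of auxiliary variables, we use the finite-field Kakeya maximal theorem of Ellenberg, Oberlin and Tao [11]. Using Kakeya estimates to compare entropies is familiar from the theory of mergers [12]. We also use the standard splitting of a function by the size of its Fourier coefficients [13], and a disjoint-family union bound as in [14].

### C. Notation

Entropy and mutual information are written $\mathbb H$ and $\mathbb I$. We write $[n]=\{1,\dots,n\}$ and $S_{\mathcal T}=(S_j)_{j\in\mathcal T}$. The *density* of a set $T$ in a set $L$ is $|T\cap L|/|L|$.

## II. Degraded BC IE

A *system* consists of finite alphabets, a host law $p(s)$, a memoryless channel $p(y|x,s)p(z|y)$, a distortion measure $d$, and a level $\Delta$. The messages $W_1,W_2$ are uniform and independent of each other and of the i.i.d. host $S^n$. The encoder sends $X^n=f(W_1,W_2,S^n)$.

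**Definition 1.** A pair $(R_1,R_2)$ is achievable in Case $A'$ if there are codes with these rates such that:

- the expected per-letter distortion is asymptotically at most $\Delta$;
- with vanishing error probability, Decoder 1 recovers $(W_1,W_2)$ from $Y^n$ and Decoder 2 recovers $W_2$ from $Z^n$.

In Case $B'$, Decoder 1 must also recover $S^n$. The closures of the achievable sets are $\mathcal C_{A'}\supseteq\mathcal C_{B'}$.

**Definition 2.** A finite-valued tuple $(U,V,S,X,Y,Z)$ is *admissible* for Case $A'$ if its law has the form $p(s)p(u,v,x|s)p(y|x,s)p(z|y)$ and $\mathbb E d(S,X)\le\Delta$. It is admissible for Case $B'$ if, in addition, $V=(X,S)$. Put
$$\rho_1=\mathbb I(V;Y|U)-\mathbb I(V;S|U),\qquad \rho_2=\mathbb I(U;Z)-\mathbb I(U;S).$$
For $\bullet\in\{A',B'\}$, let $\mathcal R_\bullet$ be the closure of the set of nonnegative pairs with $R_1\le\rho_1$ and $R_2\le\rho_2$ for some admissible tuple.

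These are the inner bounds of [1, Proposition 3 and Theorem 3]. By the support lemma [9], the cardinality restrictions stated there do not change them.

**Definition 3.** The *$k$-fold system* treats $k$ host symbols and $k$ channel uses as one. Its inner bound, divided by $k$, is denoted $\mathcal R^{(k)}_\bullet$.

We have $\mathcal R_\bullet\subseteq\mathcal R_\bullet^{(k)}\subseteq\mathcal C_\bullet$ and $\mathcal R^{(k)}_{B'}\subseteq\mathcal R^{(k)}_{A'}$.

### A. The Worst-Case Gap of the Inner Bounds

**Theorem 1.** Let $\bullet\in\{A',B'\}$. For every $(R_1,R_2)\in\mathcal C_\bullet$, some tuple admissible for that case satisfies
$$R_1\le\rho_1+\tfrac12\mathbb H(S|Z),\qquad R_2\le\rho_2 .$$
In particular, if $R_1\ge\frac12\mathbb H(S)$, then $(R_1-\frac12\mathbb H(S),R_2)\in\mathcal R_\bullet$.

**Proof:** See Appendix A.

**Theorem 2.** For every $k\ge1$ and $0\le\gamma<1/2$, there are a system and a pair $(R_1,R_2)\in\mathcal C_{B'}$ with $R_1\ge\mathbb H(S)$ such that
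$$(R_1-\gamma\mathbb H(S),\,R_2)\notin\mathcal R^{(k)}_{A'} .$$
The entropy $\mathbb H(S)$ can be taken arbitrarily large.

**Proof:** See Appendix C.

The two theorems together give the main result.

**Corollary 1.** Fix $k$ and $\bullet\in\{A',B'\}$. The smallest $\gamma\ge0$ for which
$$(R_1,R_2)\in\mathcal C_\bullet,\ \ R_1\ge\gamma\mathbb H(S)\quad\Longrightarrow\quad(R_1-\gamma\mathbb H(S),R_2)\in\mathcal R^{(k)}_\bullet$$
holds in every system is $\gamma=1/2$.

*Remarks*

- The code in Theorem 2 restores the host, although the inner bound it beats is not required to.
- Applying Theorem 2 with $k!$ in place of $k$ defeats all block lengths up to $k$ in one system.

### B. The Earlier Outer Bounds

The outer bound of [1, Theorem 4] for Case $B'$ is given by
$$R_1\le\mathbb I(X,S;Y|U)-\mathbb H(S|U),\qquad R_2\le\mathbb I(U,V;Z)-\mathbb I(U,V;S).\tag{1}$$
The region of [5] for Case $A'$ is given by
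$$\begin{aligned}R_1&\le\mathbb I(V;Y|U,U')-\mathbb I(V;S|U,U'),\\ R_2&\le\min\{\mathbb I(U;Z)-\mathbb I(U;S),\ \mathbb I(U,U';Y)-\mathbb I(U,U';S)\}.\end{aligned}\tag{2}$$
In each, one takes the union over inputs and auxiliaries, with the auxiliaries independent of $(Y,Z)$ given $(X,S)$. Region (2) lies inside the outer bound of [2] and [1, Proposition 3], because two of its constraints add up to the sum-rate constraint there.

**Theorem 3.** For every $0\le\gamma<1/2$, there are a system with $d\equiv0$ and a pair $(R_1,R_2)$ in both (1) and (2), with $R_1\ge\mathbb H(S)$, such that $(R_1-\gamma\mathbb H(S),R_2)\notin\mathcal C_{A'}$.

**Proof:** See Appendix C.

*Remarks*

- Theorem 1 is therefore not implied by any of these outer bounds.
- Theorem 3 contradicts the achievability claim of [5]. The error analysis there omits the constraint that arises when the $U$ codeword is correct and only the $U'$ codeword is wrong.

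### C. The Rate of the Worse Decoder

**Theorem 4.** For every $k\ge1$ and $\epsilon>0$, there are a system and $R_2>0$ such that $(0,R_2)\in\mathcal C_{B'}$, while every pair in $\mathcal R^{(k)}_{B'}$ has second coordinate at most $\epsilon R_2$.

**Proof:** See Appendix C.

## III. The Matrix Channel

Theorems 2–4 rest on one construction. Fix $k$ and an integer $m$, and put
$$N=m+1,\quad h=3kN,\quad r=2\lceil\sqrt{3kN}\rceil,\quad t=6kr,\quad \beta=36k^2,\quad m'=m-(2t+1)\beta .$$
For fixed $k$ we have $m'=m-O(\sqrt m)$. Take $m$ large enough that
$$3t\le N,\qquad t>k\beta,\qquad m'>0.\tag{3}$$

Let $\mathbb F$ be the field of prime order $q$. In this section and in Appendices B and C, entropies and rates are measured in base $q$. The symbol $o(1)$ refers to $q\to\infty$ with $k,m$ fixed, and is uniform over all distributions considered.

Coordinates of $\mathbb F^N$ are numbered $0,\dots,m$. The unit vector in coordinate $0$ is $e_0$, and $\bar J$ is $J$ with coordinate $0$ deleted.

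**Definition 4.** The host $S=(\Lambda,S_0)$ is uniform on $[\lceil\ln q\rceil]\times\mathbb F^m$. We call $\Lambda$ its *label*. An input is
$$x=(c,g,g',b,\omega)\in\mathbb F^m\times\mathbb F^h\times\mathbb F^h\times\mathbb F^{2m}\times(\mathbb F\cup\{*\}).$$
A *letter* is a host symbol $(\ell,s)$ together with an input. A fixed *table* $\Gamma$, whose entries are $m\times m$ matrices, assigns to each letter the matrix
$$A=\begin{pmatrix}0&s^{\mathsf T}\\ c&M\end{pmatrix},\qquad M=\begin{cases}\Gamma(\ell,s,c,g,g',b),&\omega=*,\\ \Gamma(\ell,c,s,g',g,b)^{\mathsf T}+\omega I_m,&\omega\in\mathbb F.\end{cases}$$
The channel draws $J$ uniformly from $\mathbb F^N$ and outputs
$$Z=(\ell,J,Z_0),\qquad Y=(Z,Y_0),\qquad\text{where } Z_0=A^{\mathsf T}J,\quad Y_0=(c,g).$$
The distortion is $d\equiv0$, and $\Delta=0$.

The channel is physically degraded, and $\mathbb H(S)=m+o(1)$. We write $C$ for the first component of the random input $X$.

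**Proposition 1.** Under (3), for every large prime $q$ there is a table with the following properties.

a) $(h+m-\frac12-o(1),\ \frac12-o(1))\in\mathcal C_{B'}$.

b) Every tuple admissible for Case $A'$ of the $k$-fold system satisfies
$$\rho_1+(m'+1)\rho_2\le k(h+m+1)+o(1).$$

c) If $\omega=*$ and the rest of $X$ is uniform and independent of $S$, then $\mathbb I(X;Y|C,S)\ge h+m-1-o(1)$.

**Proof:** See Appendix B.

*Remarks*

- The code for a) pairs positions with equal labels. In each position, $c$ carries the partner's host. In a random order the partner comes later with probability $1/2$, which matches the loss in Lemma 1.
- Among $k$ positions, equal labels are rare, so a $k$-letter scheme can seldom pair. The table is random so that few letters have any other useful algebraic structure.
- The attack can be made independent of the host. Add a copy of the host symbol to the input, let the channel read only the copy, and charge distortion $1$ for a wrong copy.

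## Appendix

### A. Proof of Theorem 1

Replace $Y$ by $(Y,Z)$. By degradedness, this changes neither $\rho_1$ nor the capacity regions. Now $Z$ is a function of $Y$.

Consider a code of length $n$ from a sequence achieving $(R_1,R_2)$. Let $\pi$ be a uniformly random ordering of $[n]$ and let $Q$ be uniform on $[n]$, independent of each other and of all other variables. Let $P(j)$ and $F(j)$ be the sets of positions before and after $j$ in $\pi$. Define
$$(S,X,Y,Z)=(S_Q,X_Q,Y_Q,Z_Q),\qquad U=(\pi,Q,W_2,Z_{P(Q)},S_{F(Q)}).$$
Take $V=(W_1,Y_{P(Q)})$ in Case $A'$ and $V=(X,S)$ in Case $B'$. Since the channel is memoryless, this tuple is admissible at distortion level $\Delta+o(1)$.

**Lemma 1.** $n\mathbb H(Y|Z,U)\ge\mathbb H(Y^n|Z^n,W_2)-\frac n2\mathbb H(S|Z)$.

**Proof:** Draw $\tau$ uniformly from $[0,1]$. Form $\mathcal T\subseteq[n]$ by including each position independently with probability $\tau$. Generating $\pi$ by sorting i.i.d. uniform times shows that, for each $j$, the set $F(j)$ has the law of $\mathcal T\setminus\{j\}$. Hence
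$$\begin{aligned}n\mathbb H(Y|Z,U)&\overset{(a)}\ge\mathbb E_{\mathcal T}\sum_{j=1}^n\mathbb H(Y_j|Z^n,W_2,S_{\mathcal T})\\&\overset{(b)}\ge\mathbb E_{\mathcal T}\,\mathbb H(Y^n|Z^n,W_2,S_{\mathcal T})\\&\ge\mathbb H(Y^n|Z^n,W_2)-\mathbb E_{\mathcal T}\sum_{j\in\mathcal T}\mathbb H(S_j|Z_j)\\&\overset{(c)}\ge\mathbb H(Y^n|Z^n,W_2)-\tfrac n2\mathbb H(S|Z).\end{aligned}$$
Here (a) adds conditioning and (b) is subadditivity. Step (c) uses $\Pr[j\in\mathcal T]=1/2$ and $\mathbb H(S|Z,Q)\le\mathbb H(S|Z)$. ∎

For a fixed ordering, we have
$$\begin{aligned}&\mathbb H(Z_j|W_2,Z_{P(j)},S_{F(j)})-\mathbb H(S_j|W_2,Z_{P(j)},S_{F(j)})\\&\qquad=\mathbb H(Z_{P(j)},Z_j,S_{F(j)}|W_2)-\mathbb H(Z_{P(j)},S_j,S_{F(j)}|W_2).\end{aligned}$$
Summing over $j$ telescopes, and averaging over $\pi$ gives
$$n[\mathbb H(Z|U)-\mathbb H(S|U)]=\mathbb H(Z^n|W_2)-n\mathbb H(S).\tag{4}$$
Since $n\mathbb H(Z)\ge\mathbb H(Z^n)$, Fano's inequality yields
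$$n\rho_2\ge\mathbb I(W_2;Z^n)\ge nR_2-o(n).\tag{5}$$

Next put $\zeta=\mathbb H(Y|U,V)+\mathbb I(U,V;S)$. Expanding the definitions gives
$$\rho_1+\rho_2=\mathbb H(Z)+\mathbb H(Y|Z,U)-\zeta .$$
In Case $A'$, identity (4) with $(Y,W_1,W_2)$ in place of $(Z,W_2)$ gives $n\zeta=\mathbb H(Y^n|W_1,W_2)$. In Case $B'$, memorylessness gives $n\zeta=\mathbb H(Y^n|W_1,W_2,S^n)+n\mathbb H(S)$.

Thus $\mathbb H(Y^n|W_2)-n\zeta$ equals $\mathbb I(W_1;Y^n|W_2)$ in the first case and $\mathbb I(W_1,S^n;Y^n|W_2)-n\mathbb H(S)$ in the second. By Fano's inequality, it is at least $nR_1-o(n)$ in both. Lemma 1 now gives
$$\begin{aligned}n(\rho_1+\rho_2)&\ge\mathbb I(W_2;Z^n)+\mathbb H(Y^n|W_2)-n\zeta-\tfrac n2\mathbb H(S|Z)\\&\ge n\left[R_1+R_2-\tfrac12\mathbb H(S|Z)\right]-o(n).\end{aligned}\tag{6}$$

The support lemma bounds the auxiliary alphabets independently of $n$ while preserving $p(s,x)$, $\rho_1$ and $\rho_2$. In Case $B'$ it is applied to $U$ only. By (5), (6) and compactness, every pair in $\mathcal C_\bullet$ has an admissible tuple with
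$$R_2\le\rho_2,\qquad R_1+R_2\le\rho_1+\rho_2+\tfrac12\mathbb H(S|Z).$$

If $\rho_2=R_2$, the proof is complete. Otherwise, toss an independent coin and include its outcome in $U$. With probability $R_2/\rho_2$, keep the auxiliaries. With the remaining probability, replace $U$ by a constant and, in Case $A'$, replace $V$ by $(U,V)$.

On the second branch, the second rate is $0$ and the first is
$$\mathbb I(U,V;Y)-\mathbb I(U,V;S)\ge\rho_1+\rho_2,$$
by degradedness. The new tuple therefore has $\rho_2=R_2$, the same $p(s,x)$, and no smaller $\rho_1+\rho_2$. ∎

### B. Proof of Proposition 1

Let $\mathcal G=(\mathbb F^N\times\mathbb F^N)^k$, with points $(J_i,z_i)_{i\in[k]}$. A tuple $\mathbf A=(A_1,\dots,A_k)$ of $N\times N$ matrices defines the subspace
$$L(\mathbf A)=\prod_{i=1}^k L_i,\qquad L_i=\{(J,A_i^{\mathsf T}J):J\in\mathbb F^N\}.$$
Note that $L_i^\perp=\{(-A_iv,v):v\in\mathbb F^N\}$.

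Fourier coefficients on $\mathcal G$ are normalized by $f(x)=\sum_y\hat f(y)\chi(x\cdot y)$, where $\chi$ is a nontrivial additive character of $\mathbb F$. The average of $f$ over a subspace $L$ is then $\sum_{y\in L^\perp}\hat f(y)$.

#### 1) Sets that are dense in a subspace

We use the following consequence of [11, Theorem 1.3]. For $E\subseteq\mathbb F^{D+1}$ and $p\in\mathbb F^D$, let $E^*(p)$ be the largest number of points of $E$ on a line with direction $(1,p)$. Then
$$\sum_pE^*(p)^{D+1}\le c_D\,q^D|E|,\tag{7}$$
where $c_D$ depends only on $D$.

**Lemma 2.** Let $T\subseteq\mathbb F^\kappa\times\mathbb F^D$, $u_0\in\mathbb F^\kappa$ and $\eta>0$. Let $\mathcal P$ be the set of $p\in\mathbb F^D$ for which some linear subspace $L$ contains $(u_0,p)$, projects onto $\mathbb F^\kappa$, and satisfies $|T\cap L|\ge\eta|L|$. Then
$$|\mathcal P|\le2^Dc_D\,\eta^{-D-1}q^{-\kappa}|T|.$$

**Proof:** For $u\in\mathbb F^\kappa$, let
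$$E_u=\{(1/\lambda,\,y/\lambda):\lambda\ne0,\ (u_0+\lambda u,y)\in T\}.$$
For uniform $u$, we have $\mathbb E|E_u|=(q-1)q^{-\kappa}|T|$.

Fix $p\in\mathcal P$ and draw $(u,y)$ uniformly from its subspace $L$. Then $u$ is uniform. For each $\lambda\ne0$, the point $(u_0+\lambda u,p+\lambda y)$ is uniform on $L$. When this point lies in $T$, the point $(1/\lambda,\,y+p/\lambda)$ lies in $E_u$. As $\lambda$ varies, the latter points are distinct and lie on one line with direction $(1,p)$.

Hence $\mathbb E\,E_u^*(p)\ge\eta(q-1)$. Jensen's inequality and (7) give
$$|\mathcal P|\,(\eta(q-1))^{D+1}\le c_Dq^D(q-1)q^{-\kappa}|T|.\qquad∎$$

**Lemma 3.** Let $\varphi:\mathcal G\to\mathbb R$ satisfy $|\varphi|\le2q^t$, $|\hat\varphi|\le q^{-t}$ and $\sum|\hat\varphi|^2\le1$. For uniformly random $\mathbf A$, the average of $\varphi$ over $L(\mathbf A)$ exceeds $2/q$ in absolute value with probability at most $4^kq^{-12k^2N}$.

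**Proof:** Let $\Psi_i:\mathbb F^N\to\mathbb F^{2N}$ be independent uniform linear maps, and put
$$\Phi=\mathbb E_\xi\,\varphi(\Psi_1\xi_1,\dots,\Psi_k\xi_k),$$
where $\xi$ is uniform on $(\mathbb F^N)^k$. With probability at least $4^{-k}$, the upper $N\times N$ blocks of all the $\Psi_i$ are invertible. Given this event, the product of their images has the law of $L(\mathbf A)$. It therefore suffices to prove $\Pr[|\Phi|>2/q]\le q^{-12k^2N}$.

Expand $\mathbb E\Phi^r$ using independent copies $\xi^{(1)},\dots,\xi^{(r)}$. Group the terms by the relation spaces
$$\mathcal K_i=\Big\{\lambda\in\mathbb F^r:\sum_a\lambda_a\xi_i^{(a)}=0\Big\}.$$
There are at most $q^{kr^2}$ choices of $(\mathcal K_1,\dots,\mathcal K_k)$. A choice of total dimension $\nu$ has probability at most $q^{-N\nu}$.

If $\nu>r/2$, its contribution has absolute value at most $q^{-Nr/2}(2q^t)^r\le2^rq^{-tr/2}$, by (3).

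Suppose $\nu\le r/2$. Given the $\xi$'s, the vectors $(\Psi_i\xi_i^{(a)})_{a\in[r]}$ are uniform subject to the relations $\mathcal K_i$, independently over $i$. The conditional expectation of the product is therefore
$$\sum\ \prod_{a=1}^r\hat\varphi(y^{(a)}),$$
where the sum runs over all $y^{(1)},\dots,y^{(r)}\in\mathcal G$ with $(y_i^{(a)})_{a\in[r]}\in\mathcal K_i\otimes\mathbb F^{2N}$ for each $i$.

Put a basis of each $\mathcal K_i$ in reduced row echelon form. Then $y_i^{(a)}$ is free when $a$ is a pivot of $\mathcal K_i$, and is otherwise determined by earlier positions. Sum absolute values in the order $a=r,\dots,1$.

- If $a$ is a pivot of $j\ge1$ of the spaces, the sum has $q^{2Nj}$ distinct frequencies. By Cauchy–Schwarz, it is at most $q^{Nj}$.
- Otherwise there is one term, of size at most $q^{-t}$. At least $r-\nu$ positions are of this kind.

The contribution is thus at most $q^{-N\nu}q^{N\nu}q^{-t(r-\nu)}\le q^{-tr/2}$.

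Altogether, $\mathbb E\Phi^r\le2^rq^{kr^2-tr/2}=2^rq^{-2kr^2}$. Since $r$ is even and $r^2\ge12kN$, Markov's inequality gives
$$\Pr[|\Phi|>2/q]\le q^{r-2kr^2}\le q^{-12k^2N}.\qquad∎$$

**Lemma 4.** For each $T\subseteq\mathcal G$ there are a set $\mathcal E(T)$, containing at most a fraction $(4^k+k)q^{-12k^2N}$ of all matrix tuples, and lists $\mathcal L_1(T),\dots,\mathcal L_k(T)\subseteq\mathbb F^N$, each of size at most $q^{m-m'}$, with the following property. Every $\mathbf A\notin\mathcal E(T)$ has a set $\mathcal I\subseteq[k]$ and a subspace $L^+\supseteq L(\mathbf A)$ such that:

(i) the densities of $T$ in $L^+$ and in $L(\mathbf A)$ differ by at most $3/q$;

(ii) $A_ie_0\in\mathcal L_i(T)$ for every $i\in\mathcal I$;

(iii) $L^+$ projects onto the $kN+k-|\mathcal I|$ coordinates $(J_i)_{i\in[k]}$ and $(z_{i,0})_{i\notin\mathcal I}$.

**Proof:** Let $f$ be the indicator of $T$, and let $\mathcal B=\{y:|\hat f(y)|>q^{-t}\}$. Parseval's identity gives $|\mathcal B|\le q^{2t}$ and $\sum_{\mathcal B}|\hat f|\le q^t$. Delete the frequencies in $\mathcal B$ from $f$ to obtain $\varphi$. This function is real because $\mathcal B=-\mathcal B$, and it satisfies the hypotheses of Lemma 3.

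Let $\mathcal B_i$ be the projection of $\mathcal B$ to the $i$th factor of $\mathcal G$, and let $\mathcal V_i=\operatorname{span}(\mathcal B_i\cap L_i^\perp)$. Place $\mathbf A$ in $\mathcal E(T)$ if the event of Lemma 3 occurs or if some $\mathcal V_i$ has dimension at least $\beta$.

For a given $i$, the latter event requires $\beta$ elements $(u,v)\in\mathcal B_i$ with linearly independent $v$'s and $A_iv=-u$. Its probability is at most
$$q^{(2t-N)\beta}\le q^{-N\beta/3}=q^{-12k^2N}.$$
This proves the bound on $\mathcal E(T)$.

For $\mathbf A\notin\mathcal E(T)$, put $\mathcal V=\prod_i\mathcal V_i$ and $L^+=\mathcal V^\perp$. Since
$$\mathcal B\cap L(\mathbf A)^\perp\subseteq\mathcal V\subseteq L(\mathbf A)^\perp,$$
the function $f-\varphi$ has the same average on $L^+$ and on $L(\mathbf A)$. In absolute value, the average of $\varphi$ is at most $2/q$ on $L(\mathbf A)$ and at most $|\mathcal V|q^{-t}\le q^{k\beta-t}\le1/q$ on $L^+$. This proves (i).

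Let $\mathcal I=\{i:(-A_ie_0,e_0)\in\mathcal V_i\}$. Let $\mathcal L_i(T)$ consist of the vectors $-u$ for which some $(u,v)$ is a linear combination of at most $\beta$ elements of $\mathcal B_i$. There are at most $q^{(2t+1)\beta}=q^{m-m'}$ such vectors, and (ii) holds.

Finally, $L^+=\prod_i\mathcal V_i^\perp$, and each factor projects onto $J_i$. Suppose $\mathcal V_i^\perp$ does not project onto $(J_i,z_{i,0})$. Then some nonzero $(u,\alpha e_0)$ lies in $\mathcal V_i\subseteq L_i^\perp$. This forces $u=-\alpha A_ie_0$ and $\alpha\ne0$, so $i\in\mathcal I$. This proves (iii). ∎

#### 2) Choice of the table

**Lemma 5.** For large $q$, some table has both of the following properties.

(i) For each $T\subseteq\mathcal G$, there is a set $\mathcal D(T)$ of at most $q^{2kN+2}$ letters such that every $k$-tuple of letters with distinct labels and $\mathbf A\in\mathcal E(T)$ contains a letter of $\mathcal D(T)$.

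(ii) Let $M=\Gamma(\iota,b)$, where $\iota=(\ell,s,c,g,g')$ and $b$ are independent and uniform. Independently, let $(J_1,J_2)$ be uniform subject to $\bar J_1\cdot\bar J_2\ne0$. Then
$$\mathbb H(M^{\mathsf T}\bar J_1,\,M\bar J_2\mid\iota,J_1,J_2)\ge2m-1-\log_q4 .$$

**Proof:** Choose the table entries independently and uniformly.

For (i), fix $T$, and note that $\mathcal E(T)$ does not depend on the table. Call a tuple of letters *bad* if its labels are distinct and $\mathbf A\in\mathcal E(T)$.

A tuple with distinct labels uses $k$ different entries. Its matrices are therefore independent and uniform apart from their prescribed row $0$ and column $0$. It is bad with probability at most $q^{2kN}(4^k+k)q^{-12k^2N}$.

There are at most $q^{4m+2h+2}\le q^{10kN-2}$ letters. Hence the expected number of bad tuples is at most $(4^k+k)q^{-2k}\le1/4$.

Tuples that use pairwise disjoint sets of entries are bad independently. So the probability of finding $|\mathcal G|$ such bad tuples is at most $4^{-|\mathcal G|}$. There are $2^{|\mathcal G|}$ sets $T$. With probability at least $1-2^{-|\mathcal G|}$, no $T$ has such a family.

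In that event, take for each $T$ a maximal family of bad tuples with disjoint entries. It uses at most $k|\mathcal G|=kq^{2kN}$ entries, and every bad tuple uses one of them. Each entry serves $q+1$ letters. Let $\mathcal D(T)$ consist of these letters; there are at most $k(q+1)q^{2kN}\le q^{2kN+2}$.

For (ii), the linear map $M\mapsto(M^{\mathsf T}\bar J_1,M\bar J_2)$ has rank $2m-1$. Consider the probability that two independent choices of $b$ give the same value, with $(\iota,J_1,J_2)$ random and shared. Its mean over tables is at most $q^{-2m}+q^{1-2m}\le2q^{1-2m}$. It is therefore at most $4q^{1-2m}$ for at least half of the tables.

Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives (ii) for these tables. Since $2^{-|\mathcal G|}<1/2$, some table satisfies both (i) and (ii). ∎

Fix such a table from now on.

#### 3) Achievability: parts a) and c)

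- **Pairing.** Pair successive positions with the same label. Both decoders see the labels, so they know the pairing. For each label, use $\lfloor(1-\epsilon)n/(2\lceil\ln q\rceil)\rfloor$ pairs. For any $\epsilon>0$, enough pairs exist with probability tending to one as $n\to\infty$. At unused positions, send $c=s$.

- **Encoding.** In a pair with hosts $(\ell,s_1)$ and $(\ell,s_2)$, a code symbol $(g_1,g_2,b)$ carries $W_1$ and a code symbol $\omega\in\mathbb F$ carries $W_2$. Send
$$x_1=(s_2,g_1,g_2,b,*),\qquad x_2=(s_1,g_2,g_1,b,\omega).$$
With $M=\Gamma(\ell,s_1,s_2,g_1,g_2,b)$, the two matrices are
$$A_1=\begin{pmatrix}0&s_1^{\mathsf T}\\ s_2&M\end{pmatrix},\qquad A_2=A_1^{\mathsf T}+\omega\begin{pmatrix}0&0\\0&I_m\end{pmatrix}.$$

- **Decoder 2.** It computes
$$(A_2^{\mathsf T}J_2)\cdot J_1-(A_1^{\mathsf T}J_1)\cdot J_2=\omega\,\bar J_1\cdot\bar J_2 .$$
Thus it receives $\omega$ through an erasure channel with erasure probability at most $2/q$.

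- **Decoder 1.** It reads $s_1,s_2,g_1,g_2$ directly, so it recovers the entire host without error. It also runs Decoder 2. In an unerased pair, it subtracts the known host and $\omega$ terms to obtain $M^{\mathsf T}\bar J_1$ and $M\bar J_2$.

- **Rates and probability of error.** For each label, Decoder 1 obtains a memoryless channel from $(g_1,g_2,b)$ whose law does not depend on $\omega$. By Lemma 5(ii), its mutual information under uniform inputs, averaged over labels, is at least
$$2h+(1-2/q)(2m-1-\log_q4).$$
Use separate point-to-point codes for the two messages and for each label. Their error probabilities vanish as $n\to\infty$. Dividing the rates by two and letting $\epsilon\to0$ proves a).

For c), the vector $M\bar J_2$ has entropy at most $m$. Lemma 5(ii) therefore gives $\mathbb H(M^{\mathsf T}\bar J_1|\iota,J_1)\ge m-1-o(1)$. Here $J_1$ is uniform subject to $\bar J_1\ne0$, an event of probability $1-q^{-m}$ under the channel law. Given $(C,S,J)$, the output $Y$ is equivalent to $(g,M^{\mathsf T}\bar J)$. Thus
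$$\mathbb I(X;Y|C,S)=\mathbb H(Y|C,S,J)\ge h+m-1-o(1).$$

#### 4) Bounding the inner regions: part b)

Boldface denotes $k$-tuples.

**Lemma 6.** Give a $k$-tuple of letters any distribution, and let $\sigma$ be the probability that two of its labels coincide. Then there is $\theta\in[0,k(1-\sigma)]$ such that
$$\mathbb H(\mathbf S)-\mathbb H(\mathbf Z_0|\mathbf J)\le\theta+k\sigma-k+o(1),\tag{8}$$
$$\mathbb H(\mathbf Y_0)\le k(m+h)-m'\theta+o(1).\tag{9}$$
In particular,
$$\mathbb H(\mathbf S)\le\mathbb H(\mathbf Z_0|\mathbf J)+o(1).\tag{10}$$

**Proof:** Put $\eta=1/\ln q$, and let $\delta$ range over the multiples of $\eta$ in $[0,kN]$. Let $p(\mathbf z|\mathbf j)$ be the law of $\mathbf Z_0$ given $\mathbf J$. Set $T_0=\mathcal G$ and, for $\delta>0$,
$$T_\delta=\{(\mathbf j,\mathbf z):p(\mathbf z|\mathbf j)\ge q^{\delta-kN}\}.$$
Then $|T_\delta|\le q^{2kN-\delta}$.

Assign to each tuple of letters the largest $\delta$ for which $T_\delta$ has density at least $\eta$ in $L(\mathbf A)$. Given the letters, $(\mathbf J,\mathbf Z_0)$ is uniform on $L(\mathbf A)$. The quantity $kN+\log_qp(\mathbf Z_0|\mathbf J)$ never exceeds $kN$, and it is below $\delta+\eta$ with conditional probability at least $1-\eta$. Hence
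$$kN-\mathbb H(\mathbf Z_0|\mathbf J)\le\mathbb E\delta+o(1).\tag{11}$$

Divide the tuples into classes, first by $\delta$ and then as follows.

1. Two labels coincide. Put $\mathcal I=[k]$ and $L^+=L(\mathbf A)$.
2. The labels are distinct and $\mathbf A\in\mathcal E(T_\delta)$. Put $\mathcal I=[k]$ and $L^+=L(\mathbf A)$. Subdivide by the first position whose letter lies in $\mathcal D(T_\delta)$.
3. Otherwise, take $\mathcal I$ and $L^+$ from Lemma 4 applied to $T_\delta$. Subdivide by $\mathcal I$.

There are $O(\ln q)$ classes, so the class has entropy $o(1)$. The labels also have entropy $o(1)$. Let
$$\theta=\mathbb E\big[\,|\mathcal I|\cdot\mathbf 1\{\text{labels distinct}\}\big],$$
so that $\theta\le k(1-\sigma)$ and $\mathbb E|\mathcal I|=\theta+k\sigma$.

*Counting hosts.* Fix a class. For each of its tuples, $T_\delta$ has density at least $\eta-3/q\ge\eta/2$ in $L^+$. Also, $L^+$ projects onto the $\kappa=kN+k-|\mathcal I|$ coordinates listed in Lemma 4(iii).

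The subspace $L^+$ contains the point with $J_i=e_0$ and $z_i=(0,s_i)$ for all $i$. The $\kappa$ listed coordinates of this point are the same throughout the class, and its other coordinates determine $(s_1,\dots,s_k)$. By Lemma 2, the class contains at most
$$q^{2kN-\delta-\kappa+o(1)}=q^{kN-k-\delta+|\mathcal I|+o(1)}$$
values of $(s_1,\dots,s_k)$. Therefore
$$\mathbb H(\mathbf S)\le kN-k-\mathbb E\delta+\theta+k\sigma+o(1).$$
Together with (11), this proves (8).

*Counting values of $\mathbf Y_0$.* A class of the first kind contains at most $q^{k(m+h)}$ values. A class of the second kind contains at most
$$q^{2kN+2+(k-1)(m+h)}\le q^{k(m+h)-km'}$$
values, since $m+h-2kN-2\ge km$. By Lemma 4(ii) and $A_ie_0=(0,c_i)$, a class of the third kind contains at most $q^{k(m+h)-m'|\mathcal I|}$ values. Averaging the logarithms proves (9). ∎

Now take an admissible tuple for the $k$-fold system. The variable $\mathbf J$ is independent of $(U,V,\mathbf S,\mathbf X)$. Apply Lemma 6 given each value of $U$, and let $\bar\theta$ be the average of $\theta$. The average of $\sigma$ is at most $k^2/\ln q=o(1)$, because the labels are i.i.d. and uniform.

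Write $a=\mathbb H(\mathbf Z_0|\mathbf J,U)$. Then
$$\begin{aligned}\mathbb I(U;\mathbf Z)&\le kN-a+o(1),\\ \mathbb I(V;\mathbf Y|U)&\le a+\mathbb H(\mathbf Y_0|U)-\mathbb H(\mathbf Z_0|\mathbf J,U,V)+o(1).\end{aligned}$$
Since $\mathbb H(\mathbf S)\ge km$, inequality (8) gives
$$\rho_2\le k+\mathbb H(\mathbf S|U)-a+o(1)\le\bar\theta+o(1).\tag{12}$$
Moreover,
$$\begin{aligned}\rho_1+\rho_2&=\mathbb I(V;\mathbf Y|U)+\mathbb I(U;\mathbf Z)-\mathbb I(U,V;\mathbf S)\\&\le k+\mathbb H(\mathbf Y_0|U)+\mathbb H(\mathbf S|U,V)-\mathbb H(\mathbf Z_0|\mathbf J,U,V)+o(1)\\&\le k(h+m+1)-m'\bar\theta+o(1).\end{aligned}\tag{13}$$
The last step uses (9) given $U$ and (10) given $(U,V)$. Adding $m'$ times (12) to (13) proves b). ∎

### C. Proofs of Theorems 2–4

#### 1) Theorem 2

Choose $m$ so that (3) holds and $m'/2-\gamma m>1$. Let $(R_1,R_2)$ be the pair of Proposition 1a). For large $q$, we have $R_1\ge\mathbb H(S)$ and
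$$R_1-\gamma\mathbb H(S)+(m'+1)R_2\ge h+m+\frac{m'}2-\gamma m-o(1).$$
By Proposition 1b), every $(R_1',R_2')\in\mathcal R^{(k)}_{A'}$ satisfies
$$R_1'+(m'+1)R_2'\le h+m+1+o(1).$$
So the shifted pair lies outside $\mathcal R^{(k)}_{A'}$ for all large $q$. The host has at least $m\log_2q$ bits of entropy. ∎

#### 2) Theorem 3

Take $k=1$ and the input of Proposition 1c). Coordinate $0$ of $Z_0$ is $\bar J\cdot C$, so
$$\mathbb I(C;Z)-\mathbb I(C;S)\ge1-q^{-m}.$$

In (1), take $U$ constant and $V=C$. The bound on $R_1$ is at least
$$\mathbb I(C;Y)+\mathbb I(X;Y|C,S)-\mathbb H(S)\ge h+m-1-o(1).$$

In (2), take $U=C$ and $V=(X,S)$, and let $U'$ be the first $m-1$ coordinates of $S_0$. Then
$$\mathbb I(U,U';Y)-\mathbb I(U,U';S)\ge m-(m-1)=1.$$
The bound on $R_1$ is at least $\mathbb I(X;Y|C,S)-\mathbb H(S|U')\ge h+m-2-o(1)$.

Both regions thus contain a pair $(h+m-2-o(1),\,1-q^{-m})$. On the other hand, Theorem 1 and Proposition 1b) show that every pair in $\mathcal C_{A'}$ satisfies
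$$R_1+(m'+1)R_2\le h+\tfrac32m+1+o(1).$$
At $R_2=1-q^{-m}$, this gives $R_1\le h+\frac32m-m'+o(1)$. The two values of $R_1$ differ by at least $m'-m/2-2-o(1)$. This exceeds $\gamma\mathbb H(S)$ when first $m$ and then $q$ are large. ∎

#### 3) Theorem 4

Append to the host an independent component $S'$, uniform on $\mathbb F^{h+m-1}$, that does not affect the channel. For large $q$, the private rate in Proposition 1a) exceeds $h+m-1$. Sending $S'^n$ as the private message shows that $(0,\frac12-o(1))\in\mathcal C_{B'}$ for the enlarged system.

Take a tuple admissible for Case $B'$ of the enlarged $k$-fold system, with rates $\rho_1',\rho_2'$. Dropping $\mathbf S'$ gives an admissible tuple for the original $k$-fold system, whose rates satisfy
$$\rho_2'\le\rho_2,\qquad\rho_1'+\rho_2'=\rho_1+\rho_2-k(h+m-1).$$
Proposition 1b) gives $\rho_1'+(m'+1)\rho_2'\le2k+o(1)$. Every pair in $\mathcal R^{(k)}_{B'}$ therefore has second coordinate at most $(2+o(1))/(m'+1)$. Choose $m$ satisfying (3) with $4/(m'+1)<\epsilon$, and then take $q$ large. ∎

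## References

[1] S. Kotagiri and J. N. Laneman, "Variations on information embedding in multiple access and broadcast channels," arXiv:0711.2762, 2007.

[2] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[3] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[4] T. Kalker and F. M. J. Willems, "Capacity bounds and constructions for reversible data-hiding," in *Proc. Int. Conf. Digital Signal Processing*, 2002.

[5] H. Tyagi, "Capacity region of a state dependent degraded broadcast channel with noncausal transmitter CSI," arXiv:0910.0650, 2009.

[6] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," in *Proc. IEEE ISIT*, 2017.

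[7] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[8] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[9] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[10] R. Blom, "An optimal class of symmetric key generation systems," in *Proc. EUROCRYPT*, 1984.

[11] J. S. Ellenberg, R. Oberlin, and T. Tao, "The Kakeya set and maximal conjectures for algebraic varieties over finite fields," *Mathematika*, vol. 56, 2010; arXiv:0903.1879.

[12] Z. Dvir and A. Wigderson, "Kakeya sets, new mergers, and old extractors," *SIAM J. Comput.*, vol. 40, no. 3, 2011.

[13] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[14] P. Erdős and P. Tetali, "Representations of integers as the sum of $k$ terms," *Random Structures Algorithms*, vol. 1, no. 3, 1990.
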